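# How Much of the Halo Is Needed? Communication Exponents for Distributed Moving-Average Multifractal Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The partition function of a sharded record can be computed exactly once neighboring nodes have exchanged a halo of about one analysis scale $s$. We determine how far this exchange can be reduced for backward multifractal detrending moving-average analysis (MFDMA) when a relative error $\varepsilon$ is allowed. The worst-case cost changes regime with the moment order $q$. For $K$ nodes, randomized protocols need $\varepsilon^{-2}$ bits for $q<0$, $(K^q/\varepsilon)^{2/(1+2q)}$ bits for $0<q\le1$, and $(K/\varepsilon)^{2/3}$ bits for $q\ge1$. Deterministic protocols need $Ks$, $K\varepsilon^{-1/q}$ and $K/\varepsilon$ bits. Each bound applies when it lies between a large constant times $K$ and the halo size $Ks$, and is attained up to factors polynomial in the word length and $\log(1/\varepsilon)$. For $q>0$ and Hölder-regular profiles we also find the exact exponents, which change once more at $q=2$. We assume integer samples of at least logarithmic word length, shards at least $6s$ long, and a first shard longer by a factor proportional to the word length.**

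***Index Terms*—Multifractal analysis, detrending moving average, halo exchange, communication complexity, sketching, Gap-Hamming distance.**

## I. Introduction

Multifractal estimators sum the $q$-th powers of local fluctuations at a scale $s$ and fit a power law to these sums [2], [3]. Pratiher [1] showed that, for a record stored in contiguous shards, the sums split exactly across nodes after a *halo* of boundary samples has been copied. The subsequent optimization in [1] uses messages whose length is independent of the scales, but the halo grows linearly with the largest scale. Omitting it changes the estimate, as [1, Table II] shows.

We ask what can be achieved between these two extremes, by any protocol. We answer the question for backward MFDMA, the front-end called MFDMA0 in [1].

**A cost that depends on the moment order.** The halo is the same for all $q$, but the optimal cost is not (Table I). It is governed by one piecewise linear function $\kappa(q)$, which measures how strongly fine detail on one side of a boundary can affect a $q$-th moment on the other.

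**Compressed halos.** A node sends a projection of its contribution and a sketch of the remainder. The main difficulty is that the error must be small relative to the partition function, which can be far smaller than the profile. We show that nearby fluctuations control the profile up to a polynomial of low degree.

**Hard records.** We build records on which the partition function is a known constant plus a sum of functions of inner products, one for each boundary. The construction works for every admissible layout.

**Contributions.** Under Assumption 1, (i) we prove upper and lower bounds that match in $K$, $s$ and $\varepsilon$ up to the factors hidden by $\tilde O$, for every fixed $q\ne0$, once the cost per node exceeds a constant. (ii) We do the same for Hölder-regular profiles when $q>0$. (iii) We show that the order of the halo in [1] is optimal for this front-end at high accuracy. (iv) We transfer the bounds for unrestricted records to the fitted scaling exponent.

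**Organization.** Section II reviews earlier work and Section III states the results. Sections IV and V give the protocols and the hard records, and Section VI concludes. Proofs are in the Appendix.

**Notation.** Intervals are intervals of integers, $\nabla f[t]=f[t]-f[t-1]$, and $\|f\|_I^2=s^{-1}\sum_{t\in I}f[t]^2$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed parameters $q,H,C_0$ below. With word length $B$ and $L=B+\log_2(1/\varepsilon)$, the symbol $\tilde O$ hides a factor $L^C$.

**Table I: Total Bits for Unrestricted Records, When the Entry Lies Between $CK$ and $Ks$**

| Order | Deterministic | Randomized |
|---|---|---|
| $q<0$ | $Ks$ | $\varepsilon^{-2}$ |
| $0<q\le1$ | $K\varepsilon^{-1/q}$ | $(K^q/\varepsilon)^{2/(1+2q)}$ |
| $q\ge1$ | $K/\varepsilon$ | $(K/\varepsilon)^{2/3}$ |

## II. Related Work

**Fluctuation analysis.** MFDMA is due to Gu and Zhou [2]. Fast algorithms based on running sums [4], [5] concern a single machine. The best distributed bound for MFDMA known to us is the $O(Ks)$ samples of [1, Prop. 1], which comes with no lower bound.

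**Bilinear estimation.** Rank lower bounds for exact distributed computation go back to Abelson [6]. Our randomized lower bound rests on the Gap-Hamming theorem of Chakrabarti and Regev [7]. The closest work in method is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [8]. They estimate a bilinear function of two distributions to additive error, using spectral protocols and reductions from Gap-Hamming, and obtain costs such as $\varepsilon^{-2/3}$. Our case $K=q=2$ is also bilinear, and its exponent $2/3$ comes from the same balance between truncation and sketching. What is new here is the dependence on $q$ and $H$, the joint dependence on $K$, and relative error without a regularity assumption on the record.

**Sums of estimates.** Our sketch uses random sign projections [9], in the manner of the difference estimators of Woodruff and Zhou [10]. Estimating summands at unequal precisions is the idea of precision sampling [11], and a $\sqrt K$ gain from randomization is familiar from distributed counting [12]. We remove bias by multilevel telescoping [13], [14], which Woodruff, Xie and Zhou [15] recently applied to distributed norms of nonnegative vectors.

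## III. The Communication Exponent

### A. Front-End and Model

The record consists of integers $x[0],\dots,x[N-1]$ with $|x[t]|\le2^B$ and mean $\bar x$. Its profile is $Y[t]=\sum_{u\le t}(x[u]-\bar x)$. The moving average and the residual are

$$AY[t]=\frac1s\sum_{u=0}^{s-1}Y[t-u],\qquad e=Y-AY .$$

The segments are $S_v=[vs-1,(v+1)s-1)$ for $1\le v\le n=\lfloor(N-s+1)/s\rfloor$. Put

$$F_v=\|e\|_{S_v},\qquad M=M(q,s)=\sum_{v=1}^nF_v^q. \tag{1}$$

As in [1], a vanishing term contributes zero, also when $q<0$.

Node $i$ holds the $i$-th of $K$ contiguous shards, and the layout is public. A *boundary* $b$ is the first index of a shard other than the first.

**Assumption 1.** *We have $K,s\ge2$ and $B\ge C_B\log_2N$, where $C_B$ is a sufficiently large constant depending on $q$. Every shard has at least $6s$ samples, and the first has at least $3Bs$.*

A protocol must give every node a number within $\varepsilon M$ of $M$. A randomized protocol uses shared coins and must succeed with probability $2/3$ on each record. The cost is the worst-case total number of bits, with the next speaker determined by earlier messages and the coins. Our lower bounds let every node hear every message, so they hold on any network. Our protocols use only links between consecutive shards.

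Let $\mathcal X_0$ be the class of all records with $M>0$. For $q>0$ and $0<H\le1$, let $\mathcal X_H\subset\mathcal X_0$ consist of those with

$$|Y[t]-Y[t']|\le C_0\bar F\,(|t-t'|/s)^H\quad\text{for }|t-t'|\le s. \tag{2}$$

Here $\bar F=(M/n)^{1/q}$ is the usual fluctuation function, and $C_0$ is any fixed, sufficiently large constant. For $q<0$ we consider only $H=0$.

### B. Main Result

Define

$$\kappa=\begin{cases}0,&q<0,\\ \min(q,1)+H\min(q,2),&q>0,\end{cases}\qquad \nu=\begin{cases}K,&H=0,\\ n,&H>0,\end{cases}$$

and

$$k_{\rm D}=\min\Big\{s,\Big(\frac{K}{\nu\varepsilon}\Big)^{1/\kappa}\Big\},\qquad k_{\rm R}=\min\Big\{s,\Big(\frac{\sqrt K}{\nu\varepsilon}\Big)^{2/(1+2\kappa)}\Big\},$$

with $k_{\rm D}=s$ if $\kappa=0$.

**Theorem 1 (Cost of the partition function).** *There are constants $\varepsilon_0,k_0,c>0$ such that the following holds on $\mathcal X_H$, under Assumption 1, for $0<\varepsilon\le\varepsilon_0$.*

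(a) *There is a deterministic protocol of cost $\tilde O(K+Kk_{\rm D})$ and a randomized protocol of cost $\tilde O(K+Kk_{\rm R})$.*

(b) *If $k_{\rm D}\ge k_0$, every deterministic protocol costs at least $cKk_{\rm D}$. If $k_{\rm R}\ge k_0$, every randomized protocol costs at least $cKk_{\rm R}$.*

Outside the range of (b), part (a) gives $\tilde O(1)$ bits per node. At the other extreme, $k_{\rm R}=s$ gives the following statement.

**Corollary 1 (Optimality of the halo at high accuracy).** *In Theorem 1, if $s\ge k_0$ and $\varepsilon\le\sqrt K/(\nu s^{\kappa+1/2})$, every protocol, randomized or not, costs at least $cKs$ bits.*

For scales $s_1<\dots<s_J$, let $\hat\zeta(q)$ be the least-squares slope of $\log_2(M(q,s_j)/n(s_j))$ against $\log_2s_j$, where $n(s_j)$ is the number of segments.

**Corollary 2 (Cost of the scaling exponent).** *Let Assumption 1 hold, with $J\ge2$, $s_1\ge2$, $s_j\le0.9s_{j+1}$, $s_J=s$ and $\varepsilon\le c/\log^3N$. Let $k$ be $k_{\rm D}$ for deterministic and $k_{\rm R}$ for randomized protocols, with $H=0$. On records with all $M(q,s_j)>0$, the optimal cost of computing $\hat\zeta(q)$ within $\pm\varepsilon$ lies between $K(kL^{-C}-L^C)$ and $K(1+k)L^C$.*

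*Remark 1 (Interpretation).* An oscillation of wavelength $s/k$ has amplitude about $k^{-H}$, and the moving average carries it across a boundary with amplitude $k^{-1-H}$. For $0<q\le1$, it matters most in a segment whose whole residual is that small. For $1\le q\le2$, it matters most when it meets an oscillation of amplitude $k^{-H}$. For $q\ge2$, the segment should also carry a smooth residual of unit size. For $q<0$, one quiet segment can dominate $M$, and the attenuation gives no advantage.

*Remark 2 (Locality does not determine cost).* A term of detrended fluctuation analysis of order $r$ is determined by $\sum Y[t]^2$ and $\sum t^jY[t]$, $j\le r$, over its segment; compare [4]. That front-end therefore needs only $r+2$ numbers per cut segment, even for exact evaluation. The two front-ends have windows of the same order and very different costs.

## IV. Compressed Halos

A segment is *mixed* if it meets $[b,b+s)$ for a boundary $b$. There are fewer than $2K$ mixed segments, and every other term of (1) can be computed by one node. Put $m=2B$ and $W_b=[b-s,b+2s)$. Assumption 1 is in force from now on.

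**Lemma 1 (Fluctuations control the profile).** *Let $q>0$ and $x\in\mathcal X_H$. For each boundary there are $U_b\ge0$ and a decomposition $Y=p+Z$ on $W_b$, with $p$ a polynomial of degree less than $m$, such that:*

(a) *$\|Z\|_{W_b}\le U_b$.*

(b) *For any disjoint intervals in $W_b$ of length at most $h\le s$, some $\bar Z$ that is constant on each interval satisfies $\|Z-\bar Z\|\le U_b(h/s)^H$ on their union.*

(c) *The weights $w_v=(F_v+U_b)^q$ of the mixed segments satisfy $\sum_vw_v\le\tilde O(K/\nu)\,M$.*

For $q<0$ we put $w_v=F_v^q$, and the bound in (c) is immediate.

**Lemma 2 (One mixed term).** *Let $v$ be mixed and let $1\le k\le2s$ be an integer. Suppose both nodes know $Y$ on their own shards. After one message of $\tilde O(k)$ bits from the left node, the right node can compute:*

(a) *for $q>0$, a deterministic estimate of $F_v^q$ with error $\lesssim w_vk^{-\kappa}$;*

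(b) *for any $q\neq0$, a random $T_{v,k}$ such that, with probability at least $1-N^{-3}$,*

$$T_{v,k}\asymp F_v^q,\qquad |T_{v,k}-F_v^q|\lesssim w_vk^{-\kappa-1/2}. \tag{3}$$

*For $k\ge s$, it obtains $F_v^q$ exactly and deterministically, for every $q$.*

The errors in (3) may be biased, so they need not cancel across boundaries. Algorithm 1 corrects the bias by occasionally requesting a longer message.

**Algorithm 1 (Randomized protocol)**

1. Compute the unmixed terms and all $T_{v,1}$. Obtain constant-factor estimates $\hat w_v$ of $w_v$, $\hat W$ of $\sum_vw_v$, and $\hat M$ of $M$.
2. Set $y_v=C_1L\hat w_v\hat W/(\varepsilon\hat M)^2$, with $C_1$ a large constant.
3. For each mixed $v$ and each $k=2,4,\dots,2^{\lceil\log_2s\rceil}$, select $(v,k)$ independently with probability
$$\pi_{v,k}=\min\{1,\ k^{-1}+y_vk^{-1-2\kappa}\}.$$
4. Return the sum of the unmixed terms plus
$$\sum_vT_{v,1}+\sum_{(v,k)\text{ selected}}\frac{T_{v,k}-T_{v,k/2}}{\pi_{v,k}}.$$

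## V. Hard Records

**Proposition 1 (Inner products at every boundary).** *For each integer $2\le k\le s/160$, there is a family of records in $\mathcal X_H$, indexed by vectors $\xi_i,\xi_i'\in\{\pm1\}^k$ for $1\le i<K$, with the following properties.*

(a) *The vector $\xi_i$ affects only the samples of shard $i$, and $\xi_i'$ only those of shard $i+1$.*

(b) *With $z_i=\xi_i\cdot\xi_i'/k$,*

$$M=M_0+\sum_{i=1}^{K-1}g(z_i), \tag{4}$$

*where $M_0$ and $g$ do not depend on the signs.*

(c) *For some $\Delta>0$, we have $|g'|\asymp\Delta$ and $|g''|\lesssim\Delta$ on $[-1,1]$, and every record of the family has $M\lesssim\nu k^\kappa\Delta$.*

Distinguishing equal from distant sign vectors means detecting a change of order $K\Delta$ in (4). Solving Gap-Hamming means detecting a change of order $\Delta\sqrt{K/k}$. Comparing these with $\varepsilon M$ gives $k_{\rm D}$ and $k_{\rm R}$.

## VI. Conclusion

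For backward MFDMA under Assumption 1, the halo of [1] has the optimal order at high accuracy. Theorem 1 gives the possible saving at lower accuracy, up to powers of $L$.

The results have three limitations. They are worst-case bounds for fixed $q$. The powers of $L$ have not been optimized, and we claim no practical saving at the record sizes used in [1]. Finally, we have not determined the exponents for centered moving averages or wavelet leaders.

## Appendix: Proofs

### A. Proof of Lemma 1

*Case $H>0$.* Take $p=Y[b]$ and $U_b=4C_0\bar F$. By (2), $|Z|\le2C_0\bar F$ on $W_b$, which has $3s$ points. This gives (a). For (b), take the value of $Z$ at the first point of each interval and apply (2). Also $|e|\le C_0\bar F$, so $w_v\asymp M/n$, which gives (c).

*Case $H=0$.* Let $p$ be the least-squares polynomial on $W_b$ and put $U_b=\|Y-p\|_{W_b}$. Then (a) holds, and (b) holds with $\bar Z=0$. Since $b\ge(m+1)s$, we have on $W_b$

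$$Y=\sum_{j=0}^{m-1}A^je+A^mY. \tag{5}$$

The sum involves only residuals in $[b-ms,b+2s)$, which is covered by at most $m+3$ segments. Let $F_b^*$ be their largest fluctuation. Each $A^j$ is a convolution with a probability vector, so the sum has norm at most $m\sqrt{m+3}\,F_b^*$ on $W_b$.

For the last term of (5), the identity $\nabla Af[t]=(f[t]-f[t-s])/s$ gives $|\nabla^mA^mY|\le(2/s)^m\max|Y|$. Interpolate $A^mY$ at the first $m$ points of $W_b$, or at all points if there are fewer. Summing the $m$-th difference $m$ times bounds the interpolation error on $W_b$ by

$$\binom{3s}{m}\Big(\frac2s\Big)^m\max|Y|\le\frac{6^m}{m!}N2^{B+1}\le N2^{1-B},$$

where we used $6^m/m!\le2^{-m}$ for $m\ge33$. For large $C_B$ it follows that

$$U_b\le m\sqrt{m+3}\,F_b^*+N^{-3-1/q}.$$

Each segment enters the definition of $F_b^*$ for at most $m+3$ boundaries, so $\sum_b(F_b^*)^q\le(m+3)M$. Since $Ns\,e$ is integer-valued, a nonzero $F_v$ is at least $N^{-3}$. Thus $M\ge N^{-3q}\ge KN^{-3q-1}$. Hence $\sum_bU_b^q=\tilde O(M)$, and (c) follows. ∎

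### B. Proof of Lemma 2

*Projection.* Write $F=F_v$ and $U=U_b$. Split the segment into its part $S^-$ before $b$ and its remaining part $S^+$. The left node knows $e$ on $S^-$. On $S^+$ we have $e=e_{\rm L}+e_{\rm R}$, where the left node knows $e_{\rm L}=-A(Y\mathbb 1_{t<b})$ and the right node knows $e_{\rm R}$.

Cut $S^+$ into at most $k+2$ blocks of length at most $h=\lceil s/k\rceil\le2s/k$, each contained in $[b,b+s)$ or in $[b+s,b+2s)$. Let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree at most $m$ on each block. Put

$$r_{\rm L}=(I-\Pi)e_{\rm L},\quad r_{\rm R}=(I-\Pi)e_{\rm R},\quad D=\|r_{\rm L}\|,\quad R=\|r_{\rm L}+r_{\rm R}\|.$$

Then $F^2=E^2+R^2$, where $E^2=\|e\|_{S^-}^2+\|\Pi e\|^2_{S^+}$.

The left node sends $\|e\|_{S^-}^2$, $\|e_{\rm L}\|^2_{S^+}$, and the moments $\sum t^je_{\rm L}[t]$, $j\le m$, on every block. After known denominators are cleared, these are $\tilde O(k)$ integers of $\tilde O(1)$ bits. The right node now knows $\Pi e_{\rm L}$, $E$, $D$ and $r_{\rm R}$. If $k\ge s$, then $\Pi=I$ and $F=E$.

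*Size of the remainders.* For $q>0$ we claim

$$D\lesssim Uk^{-1-H},\qquad R\lesssim Uk^{-H}. \tag{6}$$

If $f$ vanishes at the first point of a block, Cauchy–Schwarz gives $\sum f^2\le h^2\sum(\nabla f)^2$, with both sums over the other points of the block.

The function $e_{\rm L}$ vanishes for $t\ge b+s$, and $\nabla e_{\rm L}[t]=Y[t-s]/s$ for $b<t<b+s$. Apply Lemma 1(b) to the blocks in $[b,b+s)$, shifted by $-s$. On each block, compare $e_{\rm L}$ with the polynomial that has the same first value and has increments $(p+\bar Z)[t-s]/s$. The block inequality gives $D\le U(h/s)^{1+H}$.

Next, $e=(p-Ap)+Z-AZ$ on $S^+$. The first term is a polynomial. The second is within $U(h/s)^H$ of a blockwise constant. The third is within $2Uh/s$ of a blockwise constant, by the block inequality and $\nabla AZ[t]=(Z[t]-Z[t-s])/s$. Thus $R\le3U(h/s)^H$, proving (6).

*Deterministic estimate.* For any estimate $\hat R\ge0$, put $\hat F=(E^2+\hat R^2)^{1/2}$ and $\delta=|\hat R-R|$, so that $|\hat F-F|\le\delta$. Concavity of $u^{q/2}$ for $q\le2$, and the mean value theorem for $q>2$, give

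$$|\hat F^q-F^q|\lesssim\begin{cases}|\hat R^q-R^q|,&0<q\le2,\\ (F+\delta)^{q-2}(R+\delta)\,\delta,&q>2.\end{cases} \tag{7}$$

Take $\hat R=\|r_{\rm R}\|$, so that $\delta\le D$. In the ranges $q\le1$, $1\le q\le2$ and $q>2$, respectively, (7) is at most a constant times

$$D^q,\qquad (R+D)^{q-1}\delta,\qquad (F+D)^{q-2}(R+D)\,\delta. \tag{8}$$

By (6), each is $\lesssim w_vk^{-\kappa}$. This proves (a).

*Randomized estimate.* Let $\eta=1/(2\sqrt k)$. By [9], a normalized random sign matrix $\Psi$ with $O(\eta^{-2}\log N)$ rows preserves the squared norms of any three fixed vectors within a factor $1\pm\eta/4$, with probability at least $1-N^{-3}$. Apply this to $r_{\rm L}+r_{\rm R}$ and, if both remainders are nonzero, to $r_{\rm R}/\|r_{\rm R}\|\pm r_{\rm L}/D$. Polarization gives

$$|\langle\Psi r_{\rm R},\Psi r_{\rm L}\rangle-\langle r_{\rm R},r_{\rm L}\rangle|\le\tfrac\eta4\|r_{\rm R}\|D,$$

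where all inner products carry the factor $1/s$. The left node sends $\Psi e_{\rm L}$ in $\tilde O(k)$ bits, and the right node deduces $\Psi r_{\rm L}$. There are two cases.

- If $\|r_{\rm R}\|\le2D$, take $\hat R=\|\Psi(r_{\rm L}+r_{\rm R})\|$. Then $\delta\le\eta R/4$ and $R\le3D$.
- If $\|r_{\rm R}\|>2D$, take $\hat R^2=(\|r_{\rm R}\|^2+D^2+2\langle\Psi r_{\rm R},\Psi r_{\rm L}\rangle)_+$. Here $R\ge\|r_{\rm R}\|/2>D$, so $|\hat R^2-R^2|\le\eta RD$ and $\delta\le\eta D$.

In both cases,

$$\delta\le\eta\min(R,D). \tag{9}$$

Set $T_{v,k}=\hat F^q$. Since $|\hat F-F|\le\eta F$ and $\eta\le1/2$, we obtain $T_{v,k}\asymp F^q$, and also the error bound in (3) for $q<0$. For $q\ge1$, insert (9) in (8). For $0<q<1$, the error is zero if $R=0$. Otherwise (7) bounds it by a constant times

$$R^{q-1}\eta\min(R,D)\le\eta D^q\lesssim w_vk^{-\kappa-1/2}.\qquad∎$$

### C. Proof of Theorem 1(a)

Passing prefix sums along the path, and the total back, gives each node $Y$ on its shard at cost $\tilde O(K)$. The nonnegative sums used below can be accumulated and distributed in floating point, to relative error $\varepsilon/10$, at the same cost.

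*Deterministic protocol.* For $q<0$, apply Lemma 2 with $k=s$. For $q>0$, Lemmas 1(c) and 2(a) bound the total error by $\tilde O(K/\nu)k^{-\kappa}M$, and the error is zero for $k=s$. Some $k=\tilde O(1+k_{\rm D})$ therefore makes it at most $\varepsilon M/2$.

*Randomized protocol.* Algorithm 1 involves at most $N$ pairs $(v,k)$. With probability at least $1-N^{-2}$, (3) holds for all of them, whether requested or not. Fix sketches with this property.

Step 1 costs $\tilde O(K)$. Indeed, $T_{v,1}\asymp F_v^q$ yields $\hat M$, and yields $\hat w_v$ when $q<0$. For $H>0$ we may take $\hat w_v=\hat M/n$. For $H=0$ and $q>0$, the right node also needs $U_b$. It obtains $U_b$ from the sum of squares and the first $m$ moments of $Y$ on $[b-s,b)$.

The last level is exact, so by telescoping the output has mean $M$. Pairs with $\pi_{v,k}=1$ or $w_v=0$ contribute no variance. By (3), the other pairs contribute at most

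$$\sum_{v,k}\frac{Cw_v^2k^{-1-2\kappa}}{y_vk^{-1-2\kappa}}\lesssim L\sum_{v:\,w_v>0}\frac{w_v^2}{y_v}\lesssim\frac{\varepsilon^2M^2}{C_1}.$$

For large $C_1$, Chebyshev's inequality bounds the error by $\varepsilon M/2$ with probability at least $0.95$. Since $\pi_{v,k}\ge1/(2s)$, all partial sums are $O(sLM)$. Rounding each node's contribution to a multiple of $c\varepsilon\hat M/K$ therefore costs $\tilde O(1)$ bits per hop and adds error at most $\varepsilon M/2$.

Put $\theta=1/(1+2\kappa)\le1$. A selected pair costs $\tilde O(k)$ bits, and

$$k\pi_{v,k}\le1+\min\{k,y_vk^{-2\kappa}\}\le1+\min\{2s,y_v^\theta\}.$$

Lemma 1(c) gives $\sum_vy_v=\tilde O(K^2/(\nu\varepsilon)^2)$. By concavity,

$$\sum_vy_v^\theta\le(2K)^{1-\theta}\Big(\sum_vy_v\Big)^\theta=\tilde O\Big(K\Big(\frac{\sqrt K}{\nu\varepsilon}\Big)^{2\theta}\Big).$$

The expected cost is thus $\tilde O(K+Kk_{\rm R})$. Before sending the selected messages, the nodes total their lengths and stop if the total exceeds twenty times this bound. By Markov's inequality this adds at most $0.05$ to the failure probability, which remains below $1/3$. ∎

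### D. Proof of Proposition 1

*An atom.* Put $h=\lfloor s/(160k)\rfloor\asymp s/k$ and $a=s^2h$. Let $\omega$ be the fourfold convolution of the indicator of $[0,h)$. It is supported in $[0,4h-4]$, has sum $h^4$, and satisfies $|\nabla^j\omega|\le2^jh^{3-j}$ for $0\le j\le3$. Define

$$\chi[t]=\sum_{j=0}^3(-1)^j\binom3j\omega[t-4hj],\qquad \varphi=s\nabla\chi-\chi.$$

The functions $\chi$ and $\varphi$, and their differences, are orthogonal to all quadratic polynomials. The functions $\nabla^j\chi$, $j\le3$, are supported in $[0,16h)$.

Since $\max\omega\ge h^3/4$, we have $\sum|\nabla\omega|\ge h^3/2$ and hence $\sum(\nabla\omega)^2\ge h^5/16$. Also $\sum\omega^2\le h^7$. Restricting to $[0,4h)$ gives $(\sum\varphi^2)^{1/2}\ge h^{5/2}(s/4-h)$. Together with $|\varphi|\lesssim sh^2$, this yields

$$\Phi:=\Big(\frac ks\sum_t\varphi[t]^2\Big)^{1/2}\asymp sh^2\asymp\frac ak. \tag{10}$$

*Placing the signs.* For the $i$-th boundary $b$, the interval $[b,b+\lfloor s/4\rfloor)$ meets at most two segments. It therefore contains an interval $I_i$ of length $16hk\le s/10$ that lies in one segment, called the *test segment*. The test segment, its predecessor and its successor lie in $(b-2s,b+9s/4)$. These triples are disjoint for distinct boundaries.

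Cut $I_i$ into $k$ slots of length $16h$, with left ends $t_{ij}$. Let $\beta=2$ if $q\le1$ and $\beta=k$ if $q>1$. Define

$$G_i[t]=\sum_j\xi_{ij}\,\varphi[t+s-t_{ij}],\qquad G_i'[t]=\beta\sum_j\xi'_{ij}\,\chi[t-t_{ij}],$$

$$Y=Y^0+\sum_i(s\nabla G_i+s\nabla G_i'). \tag{11}$$

The background $Y^0$ ends at $Y^0[N-1]=0$. Its increments equal

$$\lambda=\begin{cases}\lceil aN^{1/|q|}/s\rceil,&q<0,\\ 0,&q>0,\ H=0,\\ \lceil ak^H/s\rceil,&H>0,\end{cases}$$

except that, when $q\le2$, they are zero on each test segment and its predecessor. Put $P=\lambda s$.

Take $x[0]=Y[0]$ and $x[t]=\nabla Y[t]$ for $t\ge1$. This integer record has mean zero and profile $Y$, and its samples are bounded by $N^C\le2^B$. The vector $\xi_i$ affects only samples in $I_i-s$, and $\xi_i'$ only samples in $I_i$. This proves (a).

*Residuals.* For any finitely supported $G$,

$$(I-A)(s\nabla G)=s\nabla G-G+G[\,\cdot-s].$$

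The signs at boundary $i$ therefore add the following to the background residual $e^0$:

- $s\nabla G_i-G_i$ in the predecessor;
- $\sum_j(\xi_{ij}+\beta\xi'_{ij})\varphi[\,\cdot-t_{ij}]$ in the test segment;
- $G_i'[\,\cdot-s]$ in the successor.

Each addition has magnitude $O(a)$ and is a sum of disjointly supported atoms orthogonal to quadratics.

Let $\lambda_v$ be the background increment on $S_v$, with $\lambda_0=\lambda$. At position $\tau\in[0,s)$ of $S_v$, direct summation gives

$$e^0=\lambda_v\frac{s-1}2+(\lambda_{v-1}-\lambda_v)\frac{(s-1-\tau)(s-2-\tau)}{2s}. \tag{12}$$

This is quadratic in $\tau$, so it is orthogonal to the additions. Hence all terms other than the test terms are independent of the signs.

On a non-test segment, $(\lambda_{v-1},\lambda_v)$ is $(\lambda,\lambda)$, $(\lambda,0)$ or $(0,\lambda)$, and (12) gives $\|e^0\|_{S_v}\asymp P$. Thus $P\lesssim F_v\lesssim P+a$ there.

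On a test segment, $e^0$ is a constant $\sigma$, equal to $0$ for $q\le2$ and to $\lambda(s-1)/2$ for $q>2$. Its squared fluctuation is

$$\sigma^2+\Phi^2(1+\beta^2+2\beta z_i)=\Gamma(1+\rho z_i),$$

where $\Gamma=\sigma^2+(1+\beta^2)\Phi^2$ and $\rho=2\beta\Phi^2/\Gamma\le4/5$. This proves (b), with $g(z)=\Gamma^{q/2}(1+\rho z)^{q/2}$, and shows that $M>0$. The derivative bounds in (c) hold with $\Delta=\rho\,\Gamma^{q/2}$.

*Size of $M$.* We use (10) in three cases.

1. Let $q<0$. Then $\Delta\asymp\Phi^q$. The non-test terms total $O(nP^q)=O(a^q)=O(\Phi^q)$. Hence $M\lesssim K\Delta$.
2. Let $q>0$ and $H=0$. Then $\sigma=0$ and $\Delta\asymp a^qk^{-\min(q,1)}$. At most $3K$ fluctuations are nonzero, and each is $O(a)$. Hence $M\lesssim Kk^\kappa\Delta$.
3. Let $H>0$. Then $P\asymp ak^H$. All fluctuations are $O(P)$ and at least half are of order $P$, so $M\asymp nP^q$. For $q\le2$, we have $\Delta\asymp a^qk^{-\min(q,1)}\asymp P^qk^{-\kappa}$. For $q>2$, we have $\Gamma\asymp P^2$ and $\rho\asymp k^{-1-2H}$, so again $\Delta\asymp P^qk^{-\kappa}$.

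This proves (c). It remains to verify (2) in the third case. The sum in (11) has magnitude $O(a)$ and increments $O(a/h)$. For $u=|t-t'|\le s$, therefore,

$$|Y[t]-Y[t']|\lesssim Pu/s+a\min(1,u/h)\lesssim P(u/s)^H.$$

Since $\bar F\asymp P$, (2) holds for large $C_0$. ∎

### E. Proof of Theorem 1(b)

Use the records of Proposition 1. Alice simulates the odd nodes and Bob the even ones, so each holds one of the two sign vectors at every boundary. Their inputs are $u,u'\in\{\pm1\}^d$, where $d=(K-1)k$, and $\sum_iz_i=u\cdot u'/k$.

*Deterministic protocols.* Take $k=\lfloor c_1k_{\rm D}\rfloor$, where $c_1\le1/160$ is a small constant. By Hoeffding's inequality and greedy selection, there is a set of at least $e^{d/8}$ sign vectors with pairwise inner products at most $d/2$. Restrict both inputs to this set.

If $u=u'$, then $M$ equals the known number $M_0+(K-1)g(1)$. Otherwise $\sum_i(1-z_i)\ge(K-1)/2$. Since $g'$ has constant sign, $M$ then differs from that number by at least $cK\Delta$.

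The protocol's error is at most $C\varepsilon\nu k^\kappa\Delta$. This is less than half the gap if $c_1$ is small, or, when $\kappa=0$, if $\varepsilon_0$ is small. The protocol thus decides equality on the set. Distinct diagonal inputs must have distinct transcripts [16], so the cost is $\Omega(d)=\Omega(Kk_{\rm D})$.

*Randomized protocols.* We use [7, Theorem 2.7]. There is an absolute $\delta_0>0$ with the following property. Let $u,u'$ be independent and uniform in $\{\pm1\}^d$. A deterministic protocol that distinguishes $u\cdot u'\ge2\sqrt d$ from $u\cdot u'<-2\sqrt d$ with error probability at most $\delta_0$, any answer being accepted in between, costs $\Omega(d)$ bits.

Take $k=\lfloor c_1k_{\rm R}\rfloor$. A median of a constant number of runs reduces the failure probability of the given protocol to $\delta_0/2$. Call the result $\tilde M$.

Write $g(z)=g(0)+g'(0)z+\psi(z)$, where $|\psi(z)|\lesssim\Delta z^2$. For uniform inputs the $z_i$ are independent and $\mathbb Ez_i^4\le3/k^2$. Hence

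$$\operatorname{Var}\sum_i\psi(z_i)\lesssim K\Delta^2/k^2.$$

The players compute

$$\hat I=\frac{k}{g'(0)}\Big(\tilde M-M_0-(K-1)\big(g(0)+\mathbb E\psi(z_1)\big)\Big).$$

By (4) and Chebyshev's inequality, with probability at least $1-\delta_0$,

$$|\hat I-u\cdot u'|\le C\varepsilon\nu k^{1+\kappa}+C\sqrt{K/\delta_0}.$$

The first term is at most $\sqrt d/2$ if $c_1$ is small. The second is at most $\sqrt d/2$ if $k_0$ is then chosen large. On this event the sign of $\hat I$ solves the Gap-Hamming problem. Fixing the coins and applying the cited theorem gives cost $\Omega(d)=\Omega(Kk_{\rm R})$. ∎

### F. Proof of Corollary 2

Let $\ell_j$ be the centered values of $\log_2s_j$, and let $\Lambda=\log_2(s_J/s_1)$. The regression weights are $a_j=\ell_j/\sum_i\ell_i^2$. We have $J=O(\log N)$, $\Lambda\gtrsim1$, $\ell_J\ge\Lambda/J$ and $\Lambda^2/4\le\sum_i\ell_i^2\le J\Lambda^2$. Therefore

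$$\sum_j|a_j|=O(\sqrt J),\qquad a_J\ge\frac1{J^2\Lambda}\gtrsim\log^{-3}N.$$

For the upper bound, apply Theorem 1(a) at every scale with relative error $c\varepsilon/\sqrt J$. In the randomized case, take medians to make the failure probability at each scale at most $1/(3J)$.

For the lower bound, use the records of Proposition 1 at scale $s$. The intervals $I_i-s$ and $I_i$ are at distance more than $0.9s$. At every smaller scale, each residual value therefore depends on the signs of at most one player, and at most one segment per boundary contains residuals that depend on different players.

The players exchange their partial sums of squares for these segments and rounded totals for all the others. With $\tilde O(K)$ bits, they learn every $M(q,s_j)$, $j<J$, to relative error $c\varepsilon/\sqrt J$. An estimate of $\hat\zeta(q)$ within $\pm\varepsilon$ then determines $M(q,s)$ to relative error $\varepsilon'=C\varepsilon\log^3N\le\varepsilon_0$.

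Replacing $\varepsilon$ by $\varepsilon'$ decreases $k_{\rm D}$ and $k_{\rm R}$ by at most a factor $L^C$. If the resulting value is below $k_0$, the claimed lower bound is trivial. Otherwise it follows from the two-player bounds of Appendix E, after subtracting the extra $\tilde O(K)$ bits. ∎

## References

[1] S. Pratiher, "Plug-and-play ADMM for distributed multifractal analysis of large-scale time series," Research Square preprint, 2026, doi:10.21203/rs.3.rs-11875332/v1.

[2] G.-F. Gu and W.-X. Zhou, "Detrending moving average algorithm for multifractals," *Phys. Rev. E*, vol. 82, p. 011136, 2010.

[3] J. W. Kantelhardt *et al.*, "Multifractal detrended fluctuation analysis of nonstationary time series," *Physica A*, vol. 316, pp. 87–114, 2002.

[4] P. Castiglioni and A. Faini, "A fast DFA algorithm for multifractal multiscale analysis of physiological time series," *Front. Physiol.*, vol. 10, p. 115, 2019.

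[5] Y. Tsujimoto, Y. Miki, S. Shimatani, and K. Kiyono, "Fast algorithm for scaling analysis with higher-order detrending moving average method," *Phys. Rev. E*, vol. 93, p. 053304, 2016.

[6] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, pp. 384–392, 1980.

[7] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, no. 5, pp. 1299–1317, 2012. Theorem numbering follows arXiv:1009.3460.

[8] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[9] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, no. 4, pp. 671–687, 2003.

[10] D. P. Woodruff and S. Zhou, "Tight bounds for adversarially robust streams and sliding windows via difference estimators," in *Proc. FOCS*, 2021.

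[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[12] Z. Huang, K. Yi, and Q. Zhang, "Randomized algorithms for tracking distributed count, frequencies, and ranks," in *Proc. PODS*, 2012.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, pp. 607–617, 2008.

[14] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, pp. 1026–1043, 2015.

[15] D. P. Woodruff, S. Xie, and S. Zhou, "Tight bounds for distributed norm estimation," arXiv:2612.02270, 2026.

[16] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge, U.K.: Cambridge Univ. Press, 1997.
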